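# Sharp Limits on Iterate Sparsity in ADMM for Sparse Precision Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Banerjee, Hsieh, Ravikumar and Dhillon solve the CLIME program by an inexact ADMM with penalty $\rho$ and proximal weight $\eta$, and propose exploiting the sparsity of its iterates. We determine how sparse these iterates are for $n\le p$ Gaussian samples in $p$ dimensions with a well-conditioned covariance.

Suppose their step condition holds, the tuning parameter is at least $\sqrt{\log p/n}$, and $\rho\eta\le n/\log p$. Then, with high probability, every column of every primal and dual iterate has $O(n\log p)$ nonzeros. The precision matrix need not be sparse.

This order cannot be improved. For $\log^4p\le n\le p^{1/3}$ we give a model and a tuning parameter for which the primal and dual solutions are diagonal, yet every permitted choice of $\rho,\eta$ produces a column with $\Omega(n\log p)$ nonzeros. With $\rho=1$ the count is $\Omega(p)$.

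In the parameter range of the upper bound, we also show that the step condition, which forces $\eta/\rho\gtrsim(p/n)^2$, can be relaxed to $\eta/\rho\gtrsim\log^4p$ while keeping the $O(1/T)$ rates.

## 1 Introduction

Let $A\in\mathbb R^{p\times n}$ have independent $N(0,\Sigma/n)$ columns, so that $C=AA'$ is the sample covariance of $n$ Gaussian observations with known mean. The CLIME estimator [2] of $\Omega=\Sigma^{-1}$ solves

$$\min\|X\|_1\quad\text{s.t.}\quad\|CX-I\|_\infty\le\lambda. \tag{1}$$

Wang et al. [12] scale (1) to a million dimensions with an inexact alternating direction method of multipliers, CLIME-ADMM. Its cost is dominated by the products of $C$ with a primal iterate $X^t$ and a dual iterate $Y^t$. They suggest two ways to form these products. The factorization $C=AA'$ costs $O(np)$ per column, while sparse multiplication costs $O(kp)$ for a column with $k$ nonzeros. They expect both iterates to become sparse, but give no bound on $k$ and use the factorization in their experiments.

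We show that the worst-case order of $k$ on Gaussian data is $n\log p$, even for the best $\rho,\eta$. First, we bound the supports of all iterates, starting from the first step. Second, we construct a matching example whose solution has one nonzero per column. At the densest iteration of this example, sparse multiplication costs a factor of order $\log p$ more than the factorization, or worse. Lastly, we show that iterate sparsity does yield a large saving elsewhere. The algorithm only meets submatrices of $C$ of norm $O(\log^2p)$, so it can take much longer steps than $\lambda_{\max}(C)\gtrsim p/n$ suggests.

CLIME-ADMM is an instance of the primal-dual method of Chambolle and Pock [4]. For that method, Liang, Fadili and Peyré [10] prove eventual support identification under nondegeneracy, and Lu and Yang [11] bound the identification time for linear programs. These results do not bound the supports before identification. The closest result for a whole trajectory that we know is due to Xiao and Zhang [13]. They keep proximal gradient iterates for the Lasso sparse, using a homotopy, a sparse target and restricted eigenvalues. Our bound needs no homotopy or sparse target, and it applies to supports larger than the rank of $C$.

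On the step condition, He, Ma and Yuan [6] show that for general convex programs it can be weakened by a factor $3/4$ and no further. Jang et al. [9] instead choose the steps adaptively. Our proofs borrow the proximal point form and the monotonicity of increments from He and Yuan [7, 8]. The latter also appears in [12]. An induction that alternates between sparsity and restricted norms appears in [13].

**Notation:** We write $L=\log p$ and $\delta=\sqrt{L/n}$. The norms $\|\cdot\|_1$, $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_\infty$ are elementwise, and $\|\cdot\|_0$ counts nonzeros. The largest column $\ell_1$ norm is $\|\cdot\|_{L_1}$. Row $i$ of $A$ is $A_i$, and $\Psi(z)=P(N(0,1)>z)$. Throughout, $p\ge3$, $n\le p$, $0<\lambda<1$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The constants $K,K_0,K_1,\dots$ depend only on $\kappa$, and $K$ may change between occurrences.

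## 2 CLIME-ADMM and Its Step Conditions

Let $\mathrm{soft}(z,b)=\mathrm{sgn}(z)(|z|-b)_+$, applied elementwise. After the splitting variable is eliminated, Algorithm 1 of [12] starts from $X^0=Y^0=Y^{-1}=0$ and reads

$$X^{t+1}=\mathrm{soft}\Big(X^t-\tfrac\rho\eta C(2Y^t-Y^{t-1}),\tfrac1\eta\Big),\qquad Y^{t+1}=\mathrm{soft}(Y^t+CX^{t+1}-I,\lambda). \tag{2}$$

The columns evolve separately, so our results hold for any column block size. We call $\rho,\eta>0$ *admissible* if at least one of the following holds:

- **(S1)** $\eta\ge\rho\lambda_{\max}^2(C)$.
- **(S2)** $\eta\ge K_0\rho L^4$, $\ \rho\eta\le n/L$ and $\lambda\ge\delta$.

Condition (S1) is the one assumed in [12]. Condition (S2) is new, and $K_0$ is fixed in Lemma 4.

## 3 Limits of Iterate Sparsity

### 3.1 A Bound for All Iterates

**Theorem 1** *With probability at least $1-1/p$, simultaneously for all $\lambda$, all admissible $\rho,\eta$, all columns $j$ and all $t$,*

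$$\|Y^te_j\|_0\le K\big(nL+L^2/\lambda^2\big),\qquad \|X^te_j\|_0\le K\big(nL+\rho\eta L^2\big).$$

*In particular, both counts are $O(nL)$ if $\lambda\ge\delta$ and $\rho\eta\le n/L$.*

The proof is in Appendix A. The iterates move at bounded speed, so few coordinates can exceed their threshold by a relative margin of order $1/L$. For Gaussian data, the number of coordinates within this margin is at most a constant times the number beyond it, plus $O(nL)$.

### 3.2 A Matching Example

**Theorem 2** *Let $\Sigma=\mathrm{diag}(\frac12,1,\dots,1)$, $\lambda=2.1\,\delta$ and $L^4\le n\le p^{1/3}$, and let $p\to\infty$. With probability $1-o(1)$, program (1) and its dual have unique solutions, and both are diagonal. For each column $j$, with probability $1-o(1)$, the following hold simultaneously for all admissible $\rho,\eta$.*

*(i) If $j\ge2$ and $\rho\eta\le\frac{4n}{9L}$, then $\|Y^te_j\|_0\ge nL/K$ for at least $\sqrt{\eta/\rho}/(KL)$ consecutive iterations.*

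*(ii) If $\rho\eta\ge\frac{8n}{9L}\Sigma_{jj}$, then for some $t$,*

$$\|X^te_j\|_0\ge\frac1K\min\Big\{p,\ \rho\eta\log^2\Big(2+\frac p{\rho\eta}\Big)\Big\}.$$

The proof is in Appendix C. The minimum in (ii) is at least $nL/K$, as one sees by treating $\rho\eta\le\sqrt p$ and $\rho\eta>\sqrt p$ separately. Part (i) for $j=2$ and part (ii) for $j=1$ together cover every admissible pair. Hence no choice of $\rho,\eta$, even a data-dependent one, avoids $\Omega(nL)$ nonzeros.

Together with Theorem 1, this gives the largest column support over the run, for any fixed $\beta<1$:

| Range of $\rho\eta$ | Largest support |
|---|---|
| $\rho\eta\le n/L$ | $\Theta(n\log p)$ |
| $n/L\le\rho\eta\le p^\beta$ | $\Theta(\rho\eta\log^2p)$ |
| $\rho\eta\ge p$ | $\Theta(p)$ |

The last row includes $\rho=1$ under (S1), since $\lambda_{\max}(C)\ge\mathrm{tr}(C)/n\gtrsim p/n$.

The tuning parameter in the example is a natural one. It lies just above $2\delta$, the level at which the true precision matrix becomes feasible when $\Sigma=I$ [3, Remark 1]. The dual iterates become dense because the diagonal entry of $X^t$ swings towards twice its optimal value, carrying the sampling noise across the threshold.

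## 4 Longer Steps from Sparse Iterates

Let $\bar X^T=\frac1T\sum_{t=1}^TX^t$. The next result gives the two convergence guarantees of [12], the second in a slightly different form, with no condition involving $\lambda_{\max}(C)$.

**Theorem 3** *On the event of Theorem 1, suppose that (S2) holds and (1) is feasible. Then (2) has a fixed point $(X^*,Y^*)$, which is a primal-dual optimal pair, with at most $n$ nonzeros in each column. For any such pair and all $T\ge1$,*

$$\|\bar X^T\|_1-\|X^*\|_1\le\frac{\eta\|X^*\|^2}{2T},$$

$$\|Y^T-Y^{T-1}\|^2+\frac\eta\rho\|X^{T+1}-X^T\|^2\le\frac3T\Big(\|Y^*\|^2+\frac\eta\rho\|X^*\|^2\Big).$$

Here $Y^T-Y^{T-1}$ is the residual of the ADMM equality constraint. The two step conditions also differ in the number of iterations actually needed.

**Corollary 1** *Let $M=\|\Omega\|_{L_1}$.*

*(a) On the event of Theorem 1, suppose $\lambda\ge\max\{\delta,\,2M\|C-\Sigma\|_\infty\}$. Set $\rho\eta=n/L$ and $\eta/\rho=K_0L^4$. Then $\|\bar X^T-\Omega\|_\infty\le3M\lambda$ for all $T\ge KM\sqrt n\,L^{3/2}$.*

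*(b) With probability at least $1-e^{-np/16}$, for all $\lambda$, all $\rho,\eta$ satisfying (S1), and all $T\le p/(8\kappa^2n)$, both $\|X^T-\Omega\|_\infty$ and $\|\bar X^T-\Omega\|_\infty$ are at least $1/(2\kappa)$.*

The error in (a) has the order of the guarantee for the exact estimator in [2]. Thus the number of iterations needed to reach it is polylogarithmic in $p$ for given $n$ and $M$, whereas (S1) requires order $p/n$. The proofs are in Appendix B.

## 5 Conclusions

On well-conditioned Gaussian data with $\lambda\ge\delta$, suitable parameters keep all columns of all CLIME-ADMM iterates at $O(n\log p)$ nonzeros. No admissible parameters do better in general, even when the solution is diagonal. The same sparsity permits replacing $(p/n)^2$ by $\log^4p$ in the step condition. Our lower bound concerns the densest part of a run and says nothing about its average density. We do not claim that $\log^4p$ is optimal.

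# Supplement

## A Sparsity Bounds for CLIME-ADMM

Fix a column $j$ and put

$$e=e_j,\quad \nu=\sqrt{\rho/\eta},\quad\theta=(\rho\eta)^{-1/2},\quad x^t=X^te,\quad y^t=-\nu Y^te,\quad\tilde y^t=2y^t-y^{t-1}.$$

Then (2) becomes

$$x^{t+1}=\mathrm{soft}(x^t+\nu C\tilde y^t,\nu\theta),\qquad y^{t+1}=\mathrm{soft}(y^t+\nu(e-Cx^{t+1}),\nu\lambda). \tag{3}$$

Define the velocities $u^t=(x^t-x^{t-1})/\nu$ and $v^t=(y^t-y^{t-1})/\nu$. We have $x^1=u^1=v^0=0$ and $v^1=(1-\lambda)e$. Also $\tilde y^{t+1}-\tilde y^t=\nu(2v^{t+1}-v^t)$. The optimality conditions of soft thresholding give

$$C\tilde y^t-u^{t+1}\in\theta\,\partial\|x^{t+1}\|_1\quad(t\ge0),\qquad e-Cx^t-v^t\in\lambda\,\partial\|y^t\|_1\quad(t\ge1). \tag{4}$$

### A.1 Bounds on the Velocities

Let $z^t=(y^t,x^{t+1})$ and $w^t=(v^t,u^{t+1})$, so that $z^0=w^0=0$. Define

$$\mathcal A(y,x)=\big(\lambda\partial\|y\|_1-e+Cx,\ \theta\partial\|x\|_1-Cy\big),\qquad P=\begin{pmatrix}I&-\nu C\\-\nu C&I\end{pmatrix},$$

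and $Q(z)=\langle z,Pz\rangle$. The operator $\mathcal A$ is monotone, and (4) says that $-Pw^t\in\mathcal A(z^t)$ for $t\ge1$.

**Lemma 1** *For all $\rho,\eta>0$ we have $Q(w^1)\le1$ and, for $t\ge1$,*

$$Q(w^{t+1})\le Q(w^t)-Q(w^{t+1}-w^t),\qquad\|v^{t+1}\|^2\le\langle v^t-\nu Cu^{t+1},v^{t+1}\rangle. \tag{5}$$

*Under (S1), $Q(w^t)\le1$, $\|v^t\|\le1$ and $\|u^t\|\le2$ for all $t$.*

*Proof:* Since $(-e,0)\in\mathcal A(0)$, monotonicity gives $Q(w^1)\le\langle e,v^1\rangle\le1$. Monotonicity between $z^t$ and $z^{t+1}$ gives $\langle P(w^{t+1}-w^t),w^{t+1}\rangle\le0$, which is the first inequality in (5). The second is the monotonicity of $\partial\|\cdot\|_1$ between $y^t$ and $y^{t+1}$.

Under (S1), $P\succeq0$, so $Q(w^t)\le1$. With $r=\|v^t-\nu Cu^{t+1}\|$,

$$Q(w^t)=r^2+\big(\|u^{t+1}\|^2-\|\nu Cu^{t+1}\|^2\big),$$

and the bracket is nonnegative. Hence $\|v^{t+1}\|\le r\le1$ and $\|u^{t+1}\|^2\le1-r^2+(1+r)^2\le4$. ∎

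### A.2 Coordinates Near a Threshold

**Lemma 2** *There are constants $K_1,K_2$ such that, with $\varepsilon=1/(K_2L)$, the following hold with probability at least $1-1/p$.*

*(a) $\|A'f\|^2\le K_1(1+\delta^2\|f\|_0)\|f\|^2$ for all $f\in\mathbb R^p$.*

*(b) $\#\{i:|A_i\xi|\ge b\}\le n/L$ for all $\xi\in\mathbb R^n$ and $b>0$ with $b\ge\sqrt{2K_1}\,\delta\|\xi\|$.*

*(c) For all $\xi\in\mathbb R^n$ and $b>0$,*

$$\#\{i:|A_i\xi|\ge(1-\varepsilon)b\}\le K\big(\#\{i:|A_i\xi|>(1+\varepsilon)b\}+nL\big).$$

*Proof:* A standard Gaussian $k\times n$ matrix has operator norm above $\sqrt n+\sqrt k+s$ with probability at most $e^{-s^2/2}$ [1]. Take $s^2=8kL$ and sum over all sets of $k$ rows and all $k$. This gives (a) with failure probability at most $1/(2p)$.

If $k$ is the count in (b), then (a) gives $kb^2\le K_1(1+\delta^2k)\|\xi\|^2$. Hence $k\le\delta^{-2}$.

For (c), normalize $\|\xi\|=1$ and take $K_2\ge2$. By (b) we may assume $b\le b_0=2\sqrt{2K_1}\,\delta$. Put $h=(\kappa nL)^{-1/2}$ and choose $K_2$ so that $\varepsilon b_0\le h$.

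By (a), $\|A_i\|^2\le2K_1L$. Take an $h/\sqrt{2K_1L}$-net of the unit sphere and an $h$-net of $[0,b_0]$. Their product has at most $e^{KnL}$ points. It suffices to show that $N_-\le K(N_++nL)$ at each such point $(\xi,b)$, where

$$N_-=\#\{i:|A_i\xi|\ge b-3h\},\qquad N_+=\#\{i:|A_i\xi|>b+3h\}.$$

Since $\Sigma\succeq I/\kappa$, we may write $A=A^\circ+G/\sqrt{\kappa n}$, with $G$ standard Gaussian and independent of $A^\circ$. Given $A^\circ$, the variables $A_i\xi$ are independent normals with standard deviation $h\sqrt L$. We use the inequality

$$\Psi(z-d)\le K\Psi(z)+1/p\qquad(z\in\mathbb R,\ 0\le d\le6/\sqrt L). \tag{6}$$

If $z-d\ge\sqrt{2L}$, its left side is at most $1/p$. Otherwise it follows by integrating $-(\log\Psi)'(s)\le1+s_+$ over $[z-d,z]$.

Applying (6) to both tails of each $A_i\xi$ gives $E[N_-\mid A^\circ]\le KE[N_+\mid A^\circ]+2$. By Bernstein's inequality [5], a sum of independent indicators with mean $\mu$ lies in $[\mu/2-Ks,\,2\mu+Ks]$ except with probability $2e^{-s}$. Taking $s$ to be a large multiple of $nL$ and summing over the net proves (c). ∎

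From now on we work on the event of Lemma 2. This is the event of Theorem 1.

**Lemma 3** *Let $f=A\xi$, $\|w\|\le2$ and $b>0$, and suppose $|f_i-w_i|\le b$ for all $i\ne j$. Then*

$$J=\{j\}\cup\{i:|f_i|\ge(1-\varepsilon)b\}\cup\{i:|f_i-w_i|=b\}$$

*has at most $K_3(nL+L^2/b^2)$ elements, where $K_3\ge1$.*

*Proof:* The set $W=\{i:|w_i|>\varepsilon b\}$ has at most $4/(\varepsilon b)^2$ elements. Every $i\neq j$ with $|f_i|>(1+\varepsilon)b$ lies in $W$, so Lemma 2(c) bounds the second set in $J$. The third set lies in the union of the second set and $W$. ∎

By (4), Lemma 3 applies to $(f,w,b)=(-Cx^t,v^t,\lambda)$ and to $(C\tilde y^t,u^{t+1},\theta)$ whenever the velocity has norm at most 2. The resulting sets $J$ contain the supports of $y^t$ and $x^{t+1}$, respectively.

### A.3 The Longer Steps

Under (S2), $P$ need not be positive semidefinite, so sparsity and bounded speed have to be proved together. Let $N=2K_3nL$.

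**Lemma 4** *For a suitable $K_0$, condition (S2) implies*

$$\tfrac12\|z\|^2\le Q(z)\le\tfrac32\|z\|^2\quad\text{for all }z=(y,x)\text{ with }\|y\|_0,\|x\|_0\le3N. \tag{7}$$

*It also implies $Q(w^t)\le1$, $\|w^t\|\le2$ and $\|x^t\|_0,\|y^t\|_0\le N$ for all $t$.*

*Proof:* Condition (S2) says that $\nu\le K_0^{-1/2}L^{-2}$ and $\lambda,\theta\ge\delta$. By Lemma 2(a), $\|A'f\|\le K_4L\|f\|$ for $3N$-sparse $f$. Choose $K_0$ so that

$$\nu K_4^2L^2\le\tfrac12,\qquad8\sqrt{2K_1}\,\nu K_4L\le\varepsilon.$$

The first inequality gives $\nu|\langle Cy,x\rangle|\le\frac12\|x\|\|y\|$ for $3N$-sparse $x,y$, and hence (7). The second, with Lemma 2(b), gives

$$\#\{i:\nu|(Cf)_i|\ge\varepsilon\delta\}\le N\quad\text{if }\|f\|_0\le3N,\ \|f\|\le8. \tag{8}$$

Suppose that $Q(w^s)\le1$ and $\|w^s\|\le2$ for $s\le t$, as is true for $t=0$. By Lemma 3, the sets $J$ for $y^s$ and $x^{s+1}$ have at most $N$ elements for $s\le t$.

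Let $t\ge1$. A coordinate outside the set $J$ for $y^t$ can be nonzero in $y^{t+1}$ only if $|(Cx^{t+1})_i|>\lambda$. This forces $\nu|(Cu^{t+1})_i|>\varepsilon\lambda$. By (8), $y^t$ and $y^{t+1}$ are jointly supported on at most $2N$ coordinates. Then (5) gives $\|v^{t+1}\|\le\|v^t\|+\frac12\|u^{t+1}\|\le3$. For $t=0$ both conclusions are immediate.

Next, $2v^{t+1}-v^t$ is $3N$-sparse and has norm at most 8. The same argument, applied to $\tilde y^{t+1}-\tilde y^t$, shows that $x^{t+1}$ and $x^{t+2}$ are jointly supported on at most $2N$ coordinates.

Thus (7) applies to $w^{t+1}$ and to $w^{t+1}-w^t$. Lemma 1 gives $Q(w^{t+1})\le1$, and so $\|w^{t+1}\|^2\le2$. This closes the induction. ∎

**Proof of Theorem 1:** By Lemma 1 or Lemma 4, all velocities have norm at most 2. Apply Lemma 3 with $b=\lambda$ and with $b=\theta$. ∎

## B Convergence with Longer Steps

**Proof of Theorem 3:** The zeros of $\mathcal A$ are the fixed points of (3) and the saddle points of

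$$\mathcal L(x,y)=\theta\|x\|_1+\langle y,e-Cx\rangle-\lambda\|y\|_1.$$

By linear programming duality, they are the pairs in which $x$ solves column $j$ of (1) and $y$ maximizes $y_j-\lambda\|y\|_1$ subject to $\|Cy\|_\infty\le\theta$.

If a solution of either program has more than $n$ nonzeros, its support carries a nonzero vector of $\ker A'$. Moving along this vector preserves feasibility. The objective is affine, and hence constant by optimality, until a coordinate vanishes. So there is a saddle point $z^*=(y^*,x^*)$ with both parts $n$-sparse.

Convexity and $-Pw^t\in\mathcal A(z^t)$ give, for every $z=(y,x)$ and $t\ge1$,

$$2\nu\big[\mathcal L(x^{t+1},y)-\mathcal L(x,y^t)\big]\le Q(z^{t-1}-z)-Q(z^t-z)-\nu^2Q(w^t). \tag{9}$$

If both parts of $z$ are $n$-sparse, (7) applies to every term on the right.

Take $z=(0,x^*)$. The bracket is then at least $\theta(\|x^{t+1}\|_1-\|x^*\|_1)$. Sum over $1\le t<T$, and use $x^1=0$, $\nu\theta=1/\eta$ and convexity. This gives the first bound for column $j$.

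Now take $z=z^*$. The bracket is nonnegative, so

$$Q(z^T-z^*)+\nu^2\sum_{t=1}^TQ(w^t)\le Q(z^*). \tag{10}$$

By (5) and (7), $Q(w^t)$ is nonincreasing for $t\ge1$. Hence $\|w^T\|^2\le3\|z^*\|^2/(\nu^2T)$, which is the second bound for column $j$. Summing over the columns completes the proof. ∎

**Proof of Corollary 1:** (a) Here $\theta=\delta\le\lambda$, and $\omega=\Omega e$ satisfies $\|C\omega-e\|_\infty\le\lambda/2$. Therefore $\|x^*\|_1\le M$ and

$$0\le\mathcal L(x^*,y^*)\le\mathcal L(\omega,y^*)\le\theta M-\tfrac\lambda2\|y^*\|_1.$$

So $\|y^*\|_1\le2M$, and (7) and (10) give $\|y^T\|\le6M$.

Let $T\ge6M/(\nu\delta)=6\sqrt{K_0}\,M\sqrt n\,L^{3/2}$. Averaging (4) and using the first bound of Theorem 3 for column $j$, we get

$$\|C\bar x^T-e\|_\infty\le\lambda+\frac{\|y^T\|}{\nu T}\le2\lambda,\qquad\|\bar x^T\|_1\le M+\frac{M^2}{2\nu\delta T}\le2M.$$

Thus $\|\Sigma\bar x^T-e\|_\infty\le3\lambda$. Multiplying by $\Omega$ gives the claim.

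(b) The lower tail of $\chi^2_{np}$ gives $\mathrm{tr}(C)\ge p/(2\kappa)$ with the stated probability. Then $\nu\le1/\lambda_{\max}(C)\le2\kappa n/p$. By Lemma 1, $\|x^t\|\le2\nu t\le1/(2\kappa)$ for $t\le T$, whereas $\Omega_{jj}\ge1/\kappa$. ∎

## C Dense Iterates with a Diagonal Solution

We work under the assumptions of Theorem 2, with $\kappa=2$ and $p$ large. All $o(1)$ terms are uniform in $t,\rho,\eta$.

### C.1 The Data and the Solution

Let $c=Ce$ and write $C=cc'/c_j+B$. Then $B$ is the Gram matrix of the projections of the rows of $A$ onto $A_j^\perp$, and its row $j$ is zero. For $k\ne j$ put $g_k=|c_k|\sqrt{n/c_j}$. Given $A_j$, the $g_k$ are independent with laws $|N(0,\Sigma_{kk})|$, and the projections are independent of $c$. Let $H(z)=\#\{k\ne j:g_k>z\}$.

**Lemma 5** *With probability $1-o(1)$:*

*(a) $C_{ii}=\Sigma_{ii}+o(1)$ uniformly in $i$, and $\max_{i\ne k}|C_{ik}|/C_{kk}\le(2+o(1))\delta$.*

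*(b) $\max_kg_k\le\sqrt{2L}$, and $p\Psi(z)-KL\le H(z)\le4p\Psi(z)+KL$ for all $z\ge0$.*

*(c) $\big|\sum_{k\ne i,j:\ g_k>z}\mathrm{sgn}(c_k)B_{ik}\big|\le K\delta\sqrt{H(z)}$ for all $i\ne j$ and $z\ge0$.*

*Proof:* The diagonal estimate is the $\chi^2$ tail bound. Union bounds give $g_k\le\sqrt{2L}$ in one given column, and $g_k\le2\sqrt L$ in all columns at once. Using the first bound for column 1 and the second for the other columns proves (a).

For the bounds on $H$, apply Bernstein's inequality at the points where $p\Psi(z)$ is an integer, and interpolate by monotonicity.

Given $A_j$, $c$ and $A_i$, the sum in (c) is a centered normal with variance at most $B_{ii}H(z)/n$, and $B_{ii}\le C_{ii}$. There are at most $p^2$ such sums, so a union bound applies. ∎

By (a), in every column the pair $x^*=(1-\lambda)e/c_j$, $y^*=\theta e/c_j$ is a zero of $\mathcal A$. For $i\ne j$ it satisfies the strict inequalities $|(Cx^*)_i|<\lambda$ and $|(Cy^*)_i|<\theta$. Complementary slackness forces every primal and dual solution to be supported on $\{j\}$, which determines them. This proves the first assertion of Theorem 2.

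For admissible parameters, Lemmas 1 and 4 give $Q(w^t)\le1$ and $\|u^t\|,\|v^t\|\le2$. Moreover,

$$\nu=o(1),\qquad\nu|\langle c,u^t\rangle|=o(1),\qquad\nu|\langle c,v^t\rangle|=o(1). \tag{11}$$

Under (S1), this follows from $\|c\|^2\le c_j\lambda_{\max}(C)$ and $\lambda_{\max}(C)\ge p/(2n)$. Under (S2), it follows from $|\langle c,f\rangle|\le\sqrt{c_j}\|A'f\|\le KL\|f\|$ for $3N$-sparse $f$.

### C.2 The Level to Be Crossed

Let $b=\lambda$ in case (i) and $b=\theta$ in case (ii). In both cases $b\le2.1\delta$. Let $\zeta>0$ be a small absolute constant. The constants $K$ below do not depend on $\zeta$. Define $N_*,q,a_*,m$ and $h\in\mathbb R^{p-1}$ by

$$N_*=\zeta^2\min\{p,\ b^{-2}\log^2(2+pb^2)\}=p\Psi(q),\qquad a_*=\frac bq\sqrt{\frac n{c_j}},\qquad m=\delta\sqrt{2c_j},$$

$$h_k=(|c_k|a_*-b)_+=\frac bq(g_k-q)_+\quad(k\ne j).$$

By Lemma 5(b), $|c_k|\le m$ for $k\neq j$, and $h$ has at least $N_*/2$ nonzeros. We will show that coordinate $j$ of one iterate crosses $a_*$, which activates the support of $h$ in the other iterate.

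For small $\zeta$ we have $p/N_*\ge10\sqrt{2+pb^2}$. Hence $q\ge1$ and $q^2\ge\log(2+pb^2)/K$. If $b\ge\delta/L$, then $N_*\le p^{1/3+o(1)}$, so $q^2\ge(\frac43-o(1))L$. Since $ma_*=b\sqrt{2L}/q$,

$$ma_*\le1.225\,b\quad\text{if }b\ge\delta/L,\qquad ma_*=o(\delta)\quad\text{otherwise}. \tag{12}$$

**Lemma 6** *We have $\|h\|\le K\zeta$. Suppose $f_k=\sigma\,\mathrm{sgn}(c_k)\psi(g_k)$ and $|f_k|\le2h_k$ for all $k\ne j$, where $\sigma\in\{\pm1\}$ and $\psi\ge0$ is nondecreasing. Then for $i\ne j$,*

$$\Big|(Cf)_i-\frac{c_i}{c_j}\langle c,f\rangle-B_{ii}f_i\Big|\le K\zeta\delta.$$

*Proof:* Lemma 5(b) and $\Psi(q+s)\le\Psi(q)e^{-qs}$ give

$$R:=\frac bq\int_q^\infty\sqrt{H(z)}\,dz\le\frac{4b\sqrt{N_*}}{q^2}+KbL\le K\zeta.$$

Here $bL=o(1)$ because $n\ge L^4$. Writing $h$ as the integral of the indicators of its level sets gives $\|h\|\le R$.

The quantity to be bounded is $|\sum_{k\ne i,j}B_{ik}f_k|$. Each set $\{k:\psi(g_k)>s\}$ is an upper level set of $g$ contained in $\{k:2h_k>s\}$. Integrating Lemma 5(c) over $s>0$ bounds the sum by $2K\delta R$. ∎

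### C.3 Proof of Theorem 2(i)

Here $\theta\ge1.5\delta$ and $c_j=1+o(1)$. By (12), $a_*\le1.82$ and $h_k\le0.48\delta$. Also $a_*\ge1$, since $q\le\sqrt{2L}$.

Write $a_t=x^t_j$ and $u_t=u^t_j$, and let $T\le\infty$ be the first time that $a_t>a_*$. We prove the following by induction on $t\le T$. It is true for $t=1$.

> For $s\le t$, we have $x^s=a_se$ and $u_s\ge0$. Moreover, $u_s\ge\frac12$ whenever $a_{s-1}\ge\frac12$.

*The dual iterates.* Assume the claim at $t$. Since $a_s$ is nondecreasing, (3) gives

$$y^s_k=-\mathrm{sgn}(c_k)\,\nu\sum_{r\le s}(|c_k|a_r-\lambda)_+\qquad(k\ne j,\ s\le t). \tag{13}$$

We also have $y^s_j>0$ for $1\le s\le t$. While $a_s\le0.9$, its increments $\nu(1-\lambda-c_ja_s)$ are positive. If $a_s>0.9$, then $a_{s-1}\ge\frac12$, so $\langle c,\tilde y^{s-1}\rangle=\theta+u_s\ge\frac12$. By (11) and (13), $c_jy^s_j\ge\langle c,y^s\rangle\ge\frac12-o(1)$.

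It follows that $\langle c,v^s\rangle=F(a_s)$ for $1\le s\le t$, where

$$F(a)=c_j(1-\lambda-c_ja)-\sum_{k\ne j}|c_k|(|c_k|a-\lambda)_+.$$

The function $F$ is decreasing. The sum vanishes on $[0,1]$, because $m<\lambda$.

*Coordinate $j$ keeps moving.* Let $t<T$ and $\hat u_{s+1}=\langle c,\tilde y^s\rangle-\theta$. If $a_t=0$, then $\langle c,\tilde y^t\rangle>0$, so $a_{t+1}\ge0$.

Otherwise, let $t_0$ be the first index with $a_{t_0}>0$. For $t_0\le s\le t$ we have $\hat u_s=u_s$ and, by (11),

$$\hat u_{s+1}-u_s=\nu\big(2F(a_s)-F(a_{s-1})\big)=o(1). \tag{14}$$

If $a_t<\frac12$, this increment is positive at $s=t$, so $\hat u_{t+1}>u_t\ge0$.

If $a_t\ge\frac12$, sum the inequality $\hat u_{s+1}^2-u_s^2\ge2u_s(\hat u_{s+1}-u_s)$ over $s$. Since $F$ is decreasing and $0\le a_s-a_{s-1}\le2\nu$,

$$\hat u_{t+1}^2\ge2\sum_{s=t_0}^t(a_s-a_{s-1})\big(2F(a_s)-F(a_{s-1})\big)\ge2\int_0^{a_t}F-8\nu\big(F(0)-F(a_t)\big).$$

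The last term is $o(1)$ by (11). As $\frac12\le a_t\le a_*\le1.82$,

$$\hat u_{t+1}^2\ge a_t(2-a_t)-\|h\|^2-o(1)\ge0.32-K\zeta^2-o(1)>\tfrac14.$$

By (14), $\hat u_{t+1}\ge-o(1)$, so $\hat u_{t+1}>\frac12$. In both cases (3) gives $u_{t+1}=\hat u_{t+1}$.

*The other primal coordinates stay zero.* From $Q(w^{t-1})\le1$, $u^t=u_te$ and (11), we get $u_t\le1+o(1)$. With (4), (11) and the preceding step, this gives

$$0\le\langle c,\tilde y^t\rangle\le\theta+1+o(1).$$

Only indices with $a_r\in(1,1.82]$ contribute to (13), and there are at most $1.64/\nu+1$ of them. Hence Lemma 6 applies to $\tilde y^t$ with $\sigma=-1$. For $i\ne j$, its two main terms satisfy

$$\frac{|c_i|}{c_j}\langle c,\tilde y^t\rangle\le(\sqrt2+o(1))\delta(\theta+1)\le0.95\theta,\qquad B_{ii}|\tilde y^t_i|\le\delta\le0.95\theta.$$

These two terms have opposite signs. Therefore $|(C\tilde y^t)_i|\le0.95\theta+K\zeta\delta<\theta$, and $x^{t+1}_i=0$. This closes the induction.

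*The crossing.* While $a_t=0$, the quantity $\langle c,\tilde y^t\rangle$ grows linearly, so $a_t$ eventually becomes positive. Its speed then increases until $a_t\ge\frac12$, and stays at least $\frac12$ up to time $T$. Thus $T<\infty$.

Since $u_t\le2$, we have $a_t>a_*L/(L+1)$ whenever $0\le T-t\le1/(2\nu(L+1))$. For these $t$, (13), Lemma 5(b) and (6) give

$$\|y^t\|_0\ge H(q+q/L)\ge N_*/K\ge\zeta^2nL/K.\qquad∎$$

### C.4 Proof of Theorem 2(ii)

Here $\theta^2\Sigma_{jj}\le\frac98\delta^2$, so $\theta\le1.5\delta$. By (12) and $c_j\ge\frac12-o(1)$,

$$c_ja_*\le0.92,\qquad h_k\le(ma_*-\theta)_+\le0.34\delta,\qquad m\ge(1-o(1))\delta,\qquad m/c_j\le(2+o(1))\delta.$$

Now write $a_t=\tilde y^t_j$ and $v_t=v^t_j$, and let $T\le\infty$ be the first time that $a_t>a_*$. We prove the following by induction on $t\le T$. It is true for $t=1$.

> For $1\le s\le t$, the vector $y^s$ is supported on $\{j\}$ and $v_s\ge\frac13$.

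*The primal iterates.* Assume the claim at $t$. Then $y^s_j>0$, so $v_s=1-\lambda-\langle c,x^s\rangle$ for $1\le s\le t$. By (11),

$$a_{s+1}-a_s=\nu(2v_{s+1}-v_s)=(1+o(1))\nu v_s\qquad(1\le s<t). \tag{15}$$

Thus $a_s$ is positive and increasing, and (3) gives

$$x^{s+1}_k=\mathrm{sgn}(c_k)\,\nu\sum_{r\le s}(|c_k|a_r-\theta)_+\qquad(\text{all }k,\ s\le t). \tag{16}$$

In particular $\langle c,u^{s+1}\rangle=G(a_s)$, where $G(a)=\sum_k|c_k|(|c_k|a-\theta)_+$ is nondecreasing.

*Coordinate $j$ keeps moving.* Let $t<T$, and put

$$\hat v=1-\lambda-\langle c,x^{t+1}\rangle=v_t-\nu G(a_t).$$

Likewise $v_{s+1}=v_s-\nu G(a_s)$ for $s<t$. Squaring and summing gives

$$\hat v^2\ge(1-\lambda)^2-2\sum_{s=1}^t\nu v_sG(a_s).$$

The term $s=t$ is $o(1)$ by (11). By (15), the other terms are $1+o(1)$ times the terms of a lower Riemann sum for $G$. Since $2\int_0^{a_*}G\le(c_ja_*)^2+\|h\|^2$,

$$\hat v^2\ge1-0.92^2-K\zeta^2-o(1)>\tfrac19.$$

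As $\hat v=v_t-o(1)>0$, we conclude that $v_{t+1}=\hat v>\frac13$. In particular $0\le\langle c,x^{t+1}\rangle\le\frac23$.

*The other dual coordinates stay zero.* For $k\ne j$, only indices with $a_r\in(\theta/m,a_*]$ contribute to (16). By (15), their number times $\nu$ is at most

$$(3+o(1))(a_*-\theta/m)_++\nu\le1.1.$$

So $|x^{t+1}_k|\le1.1h_k$, and Lemma 6 gives, for $i\ne j$,

$$|(Cx^{t+1})_i|\le\big(\tfrac43+1.1\cdot0.34+K\zeta+o(1)\big)\delta<2.1\delta=\lambda.$$

Hence $y^{t+1}_i=0$, which closes the induction.

*The crossing.* By (15), $T<\infty$. By (16), the support of $x^{T+1}$ contains the support of $h$, so $\|x^{T+1}\|_0\ge N_*/2$. Since $b^{-2}=\rho\eta$, this is the stated bound. ∎
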